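# A sharp similarity threshold for beating the efficiency bound by transfer learning in covariate-adaptive randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transfer learning for covariate-adaptive randomized trials assumes that the coefficients of a possibly misspecified generalized linear model differ by at most $h$ in $\ell_1$ norm between a target trial of size $n$ and a large source trial. Existing estimators use this assumption only to learn the adjustment, so their variance never falls below the target trial's semiparametric efficiency bound. We determine how much more the assumption yields when $h$ is known. Under boundedness, fourth-moment and nondegeneracy conditions, and the rate conditions of Gu, Liu and Ma (2026), we find the exact asymptotic limit on the precision of uniformly valid one-sided confidence bounds. This limit can beat the efficiency bound by any prescribed factor, even when $h\gg n^{-1/2}$. Suppose that $s$ of $p\ge\max(2s,n^{1+\epsilon_0})$ covariates are relevant, the others are independent signs, and the actual discrepancy is at most $h/2$. Then gains are possible up to $h\asymp\min\{(s/n)^{1/2},(\log p)^{-1/2}\}$ and no further. We also give a data-driven procedure that is valid under misspecification and asymptotically never less precise than the unprojected transfer learning estimator. It is strictly more precise in explicit linear, logistic and Poisson examples.

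*Key words and phrases:* covariate-adaptive randomization, efficiency bound, generalized linear models, lower bound, transfer learning.

## 1. Introduction

Covariate adjustment can improve the precision of a trial run under covariate-adaptive randomization (CAR), even when the working model is wrong (Bannick et al., 2025). The improvement has a ceiling. The semiparametric efficiency bound of Hahn (1998) also applies under CAR (Rafi, 2023), and a correct outcome regression attains it.

With many covariates, the regression is hard to learn from one trial. Building on Tian and Feng (2023), Gu, Liu and Ma (2026) fit a generalized linear model (GLM) in a source trial of size $N$ and correct it in a target trial of size $n$. They assume $s$-sparse target coefficients in $\mathbb R^p$ that lie within $\ell_1$ distance $h$ of the source coefficients. Their conditions for asymptotic normality include
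$$n=o(N),\qquad s\log p=o(N^{1/2}),\qquad h(\log p)^{1/2}\to0. \tag{1.1}$$
They point out that the transfer step leaves the asymptotic variance $V_{\rm glm}$ unchanged. Their projection step can lower the variance, but not below the efficiency bound.

Work on direct borrowing suggests that nothing more is available. Unrestricted external data give no power gain under strict error control (Kopp-Schneider et al., 2020). A bound on the bias of an external effect estimate improves the rate only when it is below $n^{-1/2}$ (Chen et al., 2021), whereas (1.1) allows the two treatment effects to differ by many standard errors. We show that much more is nevertheless available, and we determine how much.

The closest results are the following. Exact external knowledge of a finite-dimensional parameter lowers efficiency bounds (Bickel et al., 1993; Hu et al., 2022). Armstrong and Kolesár (2021), following Donoho (1994), derive efficiency bounds for a fixed number of moment conditions violated at order $n^{-1/2}$. Our bound has the same bias–variance form as theirs. Here, however, the number of moment conditions may exceed $n$, their violations may greatly exceed $n^{-1/2}$, and their Jacobian is an unknown $p\times p$ matrix. We show that the bias–variance formula is attainable under (1.1), and that it can be unattainable when the last condition in (1.1) fails.

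**Main contributions:** All results use the regularity conditions of Section 2 and treat $h$ as known.

1. **An exact limit.** Theorem 1 gives a lower bound for every uniformly valid one-sided confidence bound. Under (1.1), Theorem 3 shows that it is sharp, including its constant, along every sequence in the model.

2. **A sharp threshold.** Consider $s$ relevant covariates among sufficiently many noise covariates, with actual discrepancy at most $h/2$. No procedure beats the efficiency bound once $h$ exceeds a constant multiple of
$$h_n^*=\min\{(s/n)^{1/2},\ (\log p)^{-1/2}\}$$
(Theorem 2). Under (1.1), examples with $n^{-1/2}\ll h\ll h_n^*$ beat it by any prescribed factor (Corollary 1).

3. **A feasible improvement.** Under (1.1), one data-driven procedure is valid throughout the model and asymptotically never worse than inference based on $V_{\rm glm}$. It attains the exact limit in our examples when the mean is correctly specified and the two populations coincide.

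## 2. Framework

We consider two arms and a fixed number $K$ of strata. The target units $(B_i,X_i,Y_i(0),Y_i(1))$ are i.i.d. from $P$, where $B_i$ is the stratum. We observe $B_i$, $X_i\in\mathbb R^p$, the assignment $A_i$, and $Y_i=Y_i(A_i)$. The estimand is $\tau=E\{Y(1)-Y(0)\}$. The source trial is independent and has $N$ units from $P^{(s)}$. A superscript $(s)$ marks source quantities.

Write $p_k=P(B=k)$, and let $E_k$ denote expectation given $B=k$. A *cell* is a pair $c=(k,a)$ of a stratum and an arm. Put $\iota_a=2a-1$. The stratum and cell sizes are $n_k$ and $n_c$, and the corresponding sample averages are $\mathbb P_k$ and $\mathbb P_c$.

Fix a cumulant function $\psi\in C^3(\mathbb R)$ with $\psi''>0$. The working coefficient $\beta_c$ is the solution, necessarily unique, of
$$E_k(Xr_c)=0,\qquad r_c=Y(a)-\psi'(X^\top\beta_c). \tag{2.1}$$
Let $H_c=E_k\{\psi''(X^\top\beta_c)XX^\top\}$ and $\delta_c=\beta_c-\beta_c^{(s)}$. We call the mean *correct* if $m_c(X)=E_k\{Y(a)\mid X\}$ equals $\psi'(X^\top\beta_c)$ in every cell.

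The populations and the known numbers $N,p,s,h$ vary with $n$. Throughout, $N,p\to\infty$, $\log p=o(n)$, $s\ge1$ and $h\le1$.

**Assumption 1.** *Each trial generates its assignments by a given rule from the stratum labels and independent randomness. In probability, $n_c/n_k\to\pi_c\in(0,1)$, a known constant, and likewise in the source.*

**Assumption 2.** *For some $C_0$ independent of $n$, both populations satisfy the following in every cell, almost surely and for all unit vectors $x$:*
$$p_k\ge 1/C_0,\qquad \|X\|_\infty\le C_0,\qquad |X^\top\beta_c|\le C_0,$$
$$E_k(x^\top X)^2\ge 1/C_0,\qquad E_k(x^\top X)^4\le C_0,$$
$$\operatorname{var}_k\{Y(a)\mid X\}\ge 1/C_0,\qquad E_k\{Y(a)^4\mid X\}\le C_0.$$

**Assumption 3.** *In every cell, $\|\delta_c\|_1\le h$, and $\beta_c^{(s)}$ is within $\ell_1$ distance $h$ of an $s$-sparse vector.*

Assumption 2 requires more moments than Gu, Liu and Ma (2026), as well as a lower bound on the conditional variance. It permits an intercept. Assumption 3 follows from their sparsity and similarity conditions. Misspecification and covariate shift are both allowed.

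A sequence $(P,P^{(s)})$ satisfying Assumptions 1–3 is *admissible*. Fix $0<\alpha<1/2\le\gamma<1$, and put $z=\Phi^{-1}(1-\alpha)$ and $t=z+\Phi^{-1}(\gamma)$. A possibly randomized lower confidence bound $\hat L$ is *valid* if
$$\liminf_n\Pr(\hat L\le\tau)\ge1-\alpha$$
along every admissible sequence. Its *margin* $\mathcal M(\hat L)$ is the $\gamma$-quantile of $\sqrt n(\tau-\hat L)$. When $\tau=0$, the number $\mathcal M/\sqrt n$ is the smallest non-inferiority margin that the trial can establish with power $\gamma$. A Wald bound with asymptotic variance $V$ has margin $tV^{1/2}+o(1)$.

## 3. Lower bounds

For $u=(u_c)_c$ with $u_c\in\mathbb R^p$, define the transformed outcome
$$T_c=Y(a)-(u_c^\top X)r_c,\qquad \bar T_c=E_k(T_c\mid X).$$
By (2.1), this transformation does not change the treatment effect. The efficiency bound for the transformed outcomes is
$$\sigma^2(u)=\operatorname{var}(\bar T_{B1}-\bar T_{B0})+\sum_c\frac{p_k}{\pi_c}E_k\big[(1-u_c^\top X)^2\operatorname{var}_k\{Y(a)\mid X\}\big].$$
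The usual bound is $\sigma_{\rm eff}^2=\sigma^2(0)$. It is at most $V_{\rm glm}$, with equality when the mean is correct.

Computing $T_c$ from the source coefficient creates a first-order bias $-\delta_c^\top H_cu_c$. We therefore define
$$\Omega(u)=t\sigma(u)+\sqrt n\sum_cp_k\big(h\|H_cu_c\|_\infty+\iota_a\delta_c^\top H_cu_c\big),\qquad \omega_n=\min_u\Omega(u).$$
The sum is nonnegative. Hence $\Omega(u)\le\Omega(0)$ implies $\sigma(u)\le\sigma(0)$, and Assumption 2 shows that a minimizer exists and has bounded Euclidean norm.

**Theorem 1.** *Along every admissible sequence, every valid bound satisfies $\mathcal M(\hat L)\ge\omega_n-o(1)$.*

The bias depends on the sup norm of $H_cu_c$. A unit vector spread evenly over $s$ coordinates has sup norm $s^{-1/2}$, which explains the scale $(s/n)^{1/2}$. There is also a second obstruction that $\omega_n$ does not detect.

We say that $P$ has *at most $s$ relevant covariates* if, after relabeling, $X=(X^\circ,\xi)$ with $\dim X^\circ\le s$, where $\xi$ consists of independent uniform signs independent of $(B,X^\circ,Y(0),Y(1))$.

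**Theorem 2.** *Let $p\ge\max(2s,n^{1+\epsilon_0})$ for a fixed $\epsilon_0>0$. Consider an admissible sequence in which $P$ has at most $s$ relevant covariates and $\max_c\|\delta_c\|_1\le h/2$. There is a constant $C_1$, depending only on $C_0,\psi,K,(\pi_c),t$ and $\epsilon_0$, such that $h\ge C_1h_n^*$ implies*
$$\mathcal M(\hat L)\ge t\sigma_{\rm eff}-o(1)$$
*for every valid bound. This remains true if $P^{(s)}$ is known and validity is required only for targets with $2s$-sparse coefficients.*

**Remark 1.** The scale $(\log p)^{-1/2}$ comes from small, undetectable dependence between the noise covariates and the other variables. Such constructions underlie lower bounds for Gaussian regression (Cai and Guo, 2017), and the related rate $h(\log p/n)^{1/2}$ appears in Armstrong et al. (2020). Here the hidden dependence is chosen to solve all the misspecified score equations exactly. This restores the entire efficiency bound, including its constant.

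## 4. Attaining the bound

### 4.1 Context and algorithm

Assume (1.1), and set
$$\lambda=M_n\sqrt{\frac{\log p}{n}},\qquad \lambda^{(s)}=M_n\sqrt{\frac{\log p}{N}},\qquad \rho=M_n(h+s\lambda^{(s)}).$$
We choose $M_n\to\infty$ so slowly that $\sqrt n\lambda\rho\to0$, which (1.1) permits. Then $\rho\to0$.

Split each source cell into halves, with averages $\mathbb P_c'$ and $\mathbb P_c''$. Compute
$$\tilde\beta_c\in\arg\min_b\ \mathbb P_c'\{\psi(X^\top b)-YX^\top b\}+\lambda^{(s)}\|b\|_1.$$
Let $\mathcal F$ be generated by the first halves and all source strata and assignments.

A *plan* is an $\mathcal F$-measurable choice, in each cell, of coefficient guesses $b_c,b_c^{(s)}$, directions $u_c,u_c^{(s)}$, and an adjustment function $f_c$. It is *regular* if, along every admissible sequence, there is a constant $C$ such that, with probability tending to one,
$$\|u_c\|_2+\|u_c^{(s)}\|_2\le C,\qquad |f_c(x)|\le C(1+|u_c^\top x|)$$
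for $x$ in the target support of stratum $k$.

**Estimation.** In target cell $c$, put
$$\hat r=Y-\psi'(X^\top b_c),\qquad \hat T=Y-(u_c^\top X)\hat r,\qquad \hat v_c=\mathbb P_c\{\psi''(X^\top b_c)XX^\top u_c\}.$$
Define $\hat r^{(s)}$ and $\hat v_c^{(s)}$ in the same way from $\mathbb P_c''$, $b_c^{(s)}$ and $u_c^{(s)}$. The estimator is $\hat\tau=\sum_c\iota_a(n_k/n)\hat\mu_c$, where
$$\hat\mu_c=\mathbb P_c(\hat T-f_c)+\mathbb P_kf_c+\mathbb P_c''\{(u_c^{(s)\top}X)\hat r^{(s)}\}-\hat v_c^\top(b_c-b_c^{(s)}).$$

For unit $i$ in cell $c$, let
$$\hat D_i=f_{k1}(X_i)-f_{k0}(X_i)+\iota_a\frac{n_k}{n_c}\{\hat T_i-f_c(X_i)\}.$$
Let $\hat\tau_{[k]}$ be the difference in outcome means in stratum $k$, and let $\hat\tau_{\rm ben}=\sum_k(n_k/n)\hat\tau_{[k]}$. The variance estimate and bias allowance are
$$\hat\sigma^2=\sum_c\frac{n_c}{n}\mathbb P_c(\hat D-\mathbb P_c\hat D)^2+\sum_k\frac{n_k}{n}(\hat\tau_{[k]}-\hat\tau_{\rm ben})^2,\qquad \hat\Lambda=\sqrt n\,h\sum_c\frac{n_k}{n}\|\hat v_c\|_\infty.$$

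The *null plan* has $u_c=u_c^{(s)}=0$, $b_c=b_c^{(s)}=\tilde\beta_c$ and $f_c(x)=\psi'(x^\top\tilde\beta_c)$. It gives an ordinary GLM-adjusted estimator $\hat\tau_0$ with asymptotic variance $V_{\rm glm}$. Write $\hat L_0=\hat\tau_0-z\hat\sigma_0/\sqrt n$.

**Screening.** Fix $\epsilon>0$, and draw $U$ uniformly from $(0,1)$, independently of the data. The plan passes if, in every cell,
$$\|b_c-\tilde\beta_c\|_1\vee\|b_c^{(s)}-\tilde\beta_c\|_1\le\rho, \tag{4.1}$$
$$\|\mathbb P_cX\hat r\|_\infty\vee\|\mathbb P_c''X\hat r^{(s)}\|_\infty\vee\|\hat v_c-\hat v_c^{(s)}\|_\infty\le U\lambda. \tag{4.2}$$
The *guarded* version also requires
$$t(\hat\sigma\vee\epsilon)+2\hat\Lambda\le t\hat\sigma_0-U\epsilon. \tag{4.3}$$
If the plan passes, report
$$\hat L=\hat\tau-\{z(\hat\sigma\vee\epsilon)+\hat\Lambda\}/\sqrt n.$$
Otherwise report $\hat L=\hat L_0$. The random threshold prevents screening from distorting coverage.

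### 4.2 Theoretical results

**Theorem 3.** *Assume (1.1).*

*(a) For every regular plan, $\hat L$ is valid, with or without the guard. With the guard, $\mathcal M(\hat L)\le tV_{\rm glm}^{1/2}+o(1)$ along every admissible sequence.*

*(b) For every admissible sequence, there is a deterministic regular plan whose unguarded bound satisfies $\mathcal M(\hat L)\le\omega_n+z\epsilon+o(1)$ along that sequence.*

Since $\epsilon$ is arbitrary, Theorems 1 and 3 identify $\omega_n$ as the exact limit. The plan in (b) is tuned to the given sequence, although its bound is valid along all admissible sequences.

To learn a plan from the source, take $b_c,b_c^{(s)},f_c$ as in the null plan. Put
$$\tilde r=Y-\psi'(X^\top\tilde\beta_c),\qquad \tilde H_c=\mathbb P_c'\{\psi''(X^\top\tilde\beta_c)XX^\top\}.$$
Let $\tilde p_k$ be the source stratum proportions, and let $\tilde V$ be the sample variance of $f_{B1}(X)-f_{B0}(X)$ over the pooled first halves. The *data-driven plan* sets $u=u^{(s)}=\hat u$, where $\hat u$ minimizes the convex function
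$$\tilde\Omega(u)=t\Big[\tilde V+\sum_c\frac{\tilde p_k}{\pi_c}\mathbb P_c'\{(1-u_c^\top X)^2\tilde r^2\}\Big]^{1/2}+\sqrt n\,h\sum_c\tilde p_k\|\tilde H_cu_c\|_\infty$$
subject to $\max_c\|u_c\|_1^2\le M_ns$.

**Theorem 4.** *Under (1.1), the data-driven plan is regular. Suppose also that $h=O\{(s/n)^{1/2}\}$. Then its unguarded bound has margin at most $\omega_n+z\epsilon+o(1)$ along every admissible sequence with $P^{(s)}=P$, a correct mean and at most $s$ relevant covariates.*

## 5. Variance reduction below the efficiency bound

Take one stratum and equal allocation. Fix a bounded, nonconstant risk score $W$. Give $Y(0)$ and $Y(1)$ the same fixed conditional law given $W$, with bounded fourth moment and variance $q(W)$ bounded away from zero. Assume that the population GLM fit $\theta_0+\theta_1W$ exists.

Let $3\le s\le p$, and let $s'$ be the largest even integer below $s$. Let $\xi^\circ$ be uniform on the vectors in $\{-1,1\}^{s'}$ that sum to zero, and let $\xi$ consist of independent uniform signs. Take these vectors independent of each other and of $(W,Y(0),Y(1))$. Define
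$$X=\big(1,\ W\mathbf 1/\sqrt{s'}+\xi^\circ,\ \xi\big)\in\mathbb R^p.$$
The risk score is thus spread over $s'$ weak markers. Put
$$\Gamma=\psi''(\theta_0+\theta_1W),\qquad \tilde W=W-\frac{E(\Gamma W)}{E\Gamma},\qquad R^2=\frac{\{E(q\tilde W)\}^2}{Eq\;E(q\tilde W^2)}<1.$$
For a model without an intercept, delete the first coordinate and set $\theta_0=0$ and $\tilde W=W$.

**Corollary 1.** *Suppose $n^{-1/2}\ll h\ll(s/n)^{1/2}$.*

*(a) For every admissible sequence with this target and $\max_c\|\delta_c\|_1\le h/2$,*
$$\omega_n\to t\sigma_{\rm eff}(1-R^2)^{1/2}.$$

*(b) Suppose also that (1.1) holds, $P^{(s)}=P$, the mean is correct and $R^2>0$. For sufficiently small fixed $\epsilon$, the guarded data-driven bound attains this margin, and*
$$\sqrt n(\hat\tau-\tau)\xrightarrow{d}N\{0,(1-R^2)V_{\rm glm}\}.$$

The rate conditions hold, for example, with $s=n$, $p=n^2$, $N=n^3$ and $h=1/\log n$. Table 1 evaluates the formula for $R^2$.

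**Table 1:** Ratio of the optimal variance to the efficiency bound. The listed values of $W$ are equally likely.

| Working model | Values of $W$ | Outcome given $W$ | $1-R^2$ |
|---|---|---|---|
| Linear, intercept | $-1,1$ | Binary, risks $0.05,\ 0.5$ | 0.54 |
| Poisson, intercept | $-1,1$ | Geometric on $\{0,1,\dots\}$, means $1,\ 9$ | 0.78 |
| Logistic, no intercept | $0,1$ | Binary, risks $0.5,\ 0.25$ | 0.57 |
| Logistic, intercept | $-1,0,1$ | Binary, risks $0.19,\ 0.32,\ 0.99$ | 0.67 |

The first three rows have correct means. In the fourth, the fitted risks are $0.1,0.5,0.9$, and attainment follows from Theorem 3(b). In the first row,
$$1-R^2=\frac{4q(-1)q(1)}{\{q(-1)+q(1)\}^2},$$
which tends to zero with the smaller risk. In the third row, the ratio tends to zero with $\Pr(W=0)$. The gain can therefore exceed any prescribed factor.

**Remark 2.** Let $p\ge\max(2s,n^{1+\epsilon_0})$ and $R^2>0$. Theorem 2 applies to these same populations, so $h_n^*$ is the sharp order at which the gain disappears. When $(\log p)^{-1/2}\ll h\ll(s/n)^{1/2}$, Corollary 1(a) still holds, but no valid procedure attains $\omega_n$. Thus the similarity condition of Gu, Liu and Ma (2026) also marks the boundary for attaining the bias–variance formula.

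**Remark 3.** Some populations allow no such gain. Suppose that there is an intercept, the mean is correct, and $\operatorname{var}_k\{Y(a)\mid X\}$ is proportional to $\psi''(X^\top\beta_c)$ in each cell. If $\max_c\|\delta_c\|_1\le h/2$, then $\omega_n=t\sigma_{\rm eff}$ as soon as $h\ge Cn^{-1/2}$; see Section S3. This includes correctly specified logistic regression with an intercept.

## 6. Discussion

An $\ell_1$ bound on coefficient differences permits a large change in any one coefficient, including the intercept. It permits only a small change in the slope of a risk score spread over many covariates. That slope can carry information about the treatment effect which ordinary adjustment leaves unused.

Using this information makes coverage depend on $h$ being a true bound. Our exact constants concern one-sided inference, and the results are asymptotic. We have proved optimality of the data-driven plan only under the conditions of Theorem 4. Learning the optimal plan under general covariate shift and mean misspecification remains open.

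## Supplementary Material: Proofs

Constants $C$ do not depend on $n$. The eigenvalues of $H_c$ lie in $[1/C,C]$. When $\|b-\beta_c\|_1\le2$, the first three derivatives of $\psi$ are bounded at $X^\top b$, and $\psi''(X^\top b)\ge1/C$. Given all strata and assignments, the units are independent, and those in cell $c$ have the law of $(X,Y(a))$ given $B=k$. Statements of asymptotic normality with varying parameters are understood along convergent subsequences.

### S1. Preliminary lemmas

**Lemma 1.** *Let $(F_i,G_i)$, $i\le m$, be i.i.d., where $EF_i^2\le C$ and $G_i$ has at most $(p+1)^2$ entries, each bounded by $C$. Then*
$$E\Big\|m^{-1}\sum_i\{F_iG_i-E(F_iG_i)\}\Big\|_\infty\le C\sqrt{\log p/m}.$$

*Proof.* Symmetrize and condition on the sample. The maximal inequality for Rademacher sums gives the bound $Cm^{-1}(\log p\sum_iF_i^2)^{1/2}$. Apply Jensen's inequality. ∎

**Lemma 2.** *Suppose that $G_1,\dots,G_n$ are independent given the strata and assignments. Suppose that their average conditional variance is $V_n+o_p(1)$ for a bounded deterministic $V_n$, and that their conditional fourth moments sum to $o_p(n^2)$. Suppose finally that their conditional means sum to $\sum_iy(B_i)$, where $y$ is bounded and $Ey(B)=0$. Then $n^{-1/2}\sum_iG_i$ is asymptotically $N\{0,V_n+Ey(B)^2\}$.*

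*Proof.* We use the conditioning argument of Bugni et al. (2018). By Lyapunov's theorem, the conditionally centered, normalized sum has conditional characteristic function $e^{-x^2V_n/2}+o_p(1)$. Multiply by $\exp\{\mathrm ixn^{-1/2}\sum_iy(B_i)\}$, take expectations and apply the i.i.d. central limit theorem. ∎

**Lemma 3.** *Under the moment and nondegeneracy bounds in Assumption 2:*

*(a) For each $y\in\mathbb R^p$, there is a function $e$ with $E_k\{Xe(X)\}=y$ and $\sup|e|\le C\|y\|_2$.*

*(b) There is a function $\chi_c$ of $(X,Y(a))$ with $|\chi_c|\le C$, $E_k(\chi_c\mid X)=0$ and $E_k\{\chi_cY(a)\mid X\}=1$.*

*Proof.* Hölder's inequality gives $E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}$. Hence the functional $x^\top X\mapsto x^\top y$ has norm at most $C\|y\|_2$ on a subspace of $L^1$. Its Hahn–Banach extension gives (a).

For (b), put $Z=Y(a)-m_c(X)$ and take
$$\chi_c=\frac{\operatorname{sgn}Z-E_k(\operatorname{sgn}Z\mid X)}{E_k(|Z|\mid X)}.$$
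The same inequality bounds the denominator away from zero. ∎

### S2. Proof of Theorem 1

We may take $Y(0)$ and $Y(1)$ conditionally independent given $(B,X)$. This changes neither the data law nor the parameters.

Introduce an auxiliary observation $O=(B,X,A,Y)$ in which $A$ is drawn from $B$ alone, with probabilities $\pi_c$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to its $L^2$ space. Let $\mathcal T$ consist of the functions
$$g=g_*(B,X)+g_A(B,X,Y),\qquad Eg_*=0,\quad E\{g_a(B,X,Y(a))\mid B,X\}=0.$$
Define
$$\varphi_u=\bar T_{B1}-\bar T_{B0}-\tau+\frac{\iota_A}{\pi_{BA}}(T_{BA}-\bar T_{BA}),$$
$$\zeta_c=\frac{I(B=k)}{p_k}X\Big[E_k(r_c\mid X)+\frac{I(A=a)}{\pi_c}\{Y-m_c(X)\}\Big].$$
These functions belong to $\mathcal T$, coordinatewise for $\zeta_c$. Direct calculation gives
$$\|\varphi_u\|=\sigma(u),\qquad \varphi_u=\varphi_0-\sum_c\iota_ap_ku_c^\top\zeta_c,$$
$$\langle\zeta_c,g\rangle=E_k\{Xr_c(g_*+g_a)\},\qquad \langle\varphi_0,g\rangle=\sum_a\iota_aE\{Y(a)(g_*+g_a)\}.$$
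The functions $\varphi_0$ and $x^\top\zeta_c$, for unit $x$, have bounded fourth moments. Put $d_c(g)=H_c^{-1}\langle\zeta_c,g\rangle$, so that $\|d_c(g)\|_2\le C\|g\|$.

**Step 1: duality.** Write $t\|\varphi_u\|=\max_{\|g\|\le t}\langle\varphi_u,g\rangle$. We may restrict $g$ to the finite-dimensional span of $\varphi_0$ and the coordinates of the $\zeta_c$, so the minimax theorem applies. With $v_c=H_cu_c$, the inner infimum becomes
$$\langle\varphi_0,g\rangle+\sqrt n\sum_cp_k\inf_{v_c}\big[h\|v_c\|_\infty+\iota_av_c^\top\{\delta_c-d_c(g)/\sqrt n\}\big].$$
Each infimum is $0$ or $-\infty$. Therefore
$$\omega_n=\max\Big\{\langle\varphi_0,g\rangle:\ g\in\mathcal T,\ \|g\|\le t,\ \max_c\|\delta_c-d_c(g)/\sqrt n\|_1\le h\Big\}. \tag{S.1}$$

**Step 2: local alternatives.** Suppose that the components $g_*,g_0,g_1$ are uniformly $O(n^{1/4})$. Let $P_g$ have density
$$(1-g_*/\sqrt n)(1-g_0/\sqrt n)(1-g_1/\sqrt n)$$
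relative to $P$. This density is uniformly $1+o(1)$, so $P_g$ inherits the moment and nondegeneracy bounds with constant $2C_0$. We always leave the source law unchanged.

**Lemma 4.** *Suppose also that $\|g\|\le t'+o(1)$ for a fixed $t'<t$.*

*(a) We have $\sqrt n\{\tau-\tau(P_g)\}=\langle\varphi_0,g\rangle+o(1)$. If $\|d\|_2=O(1)$ and $\|d\|_1\le2\sqrt n$, then, in Euclidean norm,*
$$\sqrt n\,E_{P_g,k}\big[X\{Y(a)-\psi'(X^\top(\beta_c-d/\sqrt n))\}\big]=H_cd-\langle\zeta_c,g\rangle+o(1).$$

*(b) If $\liminf\Pr_{P_g}\{\hat L\le\tau(P_g)\}\ge1-\alpha$, then $\mathcal M(\hat L)\ge\langle\varphi_0,g\rangle-o(1)$ under $P$.*

*Proof.* Under $P_g$, the conditional mean is $m_c-n^{-1/2}E_k\{Y(a)g_a\mid X\}$, and the last expectation is uniformly $O(n^{1/4})$. Expand $\psi'$ and multiply by $1-g_*/\sqrt n$. In any unit direction $x$, the terms beyond first order are bounded by
$$Cn^{-1}E_k\big[|x^\top X|\{n^{1/4}|g_*|+|g_*||X^\top d|+(X^\top d)^2\}\big]=O(n^{-3/4}).$$
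Conditioning on the stratum contributes a factor $1+O(n^{-1/2})$. This proves the score expansion. The same calculation without $X$ and $\psi'$ gives the expansion of $\tau$.

For (b), the assignment rule cancels from the likelihood ratio of the observed data. Its logarithm is
$$\sum_i\big[\log(1-g_{*,i}/\sqrt n)+\log(1-g_{A_i,i}/\sqrt n)\big]=-n^{-1/2}\sum_ig(O_i)-\tfrac12\|g\|^2+o_p(1).$$
Indeed, the components have fourth moments $O(n^{1/2})$, so Chebyshev's inequality handles the quadratic term. The cubic term is $O_p(n^{-1/4})$. By Lemma 2, the linear term is asymptotically $N(0,\|g\|^2)$. In particular, the two data laws are contiguous, and Assumption 1 holds under $P_g$.

The event $\{\hat L>\tau(P_g)\}$ has probability at most $\alpha+o(1)$ under $P_g$. By the Neyman–Pearson lemma and Le Cam's third lemma, its probability under $P$ is at most $\Phi(t'-z)+o(1)<\gamma$. Hence $\mathcal M(\hat L)\ge\sqrt n\{\tau-\tau(P_g)\}$ for large $n$. ∎

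**Step 3: satisfying the similarity constraint exactly.** Let $g$ be $t'/t$ times a maximizer in (S.1), where $0<t'<t$. It is feasible, because the feasible set is convex and contains zero.

Let $\tilde g$ be the orthogonal projection of $gI(|g|\le n^{1/4})$ onto $\mathcal T$. Its components are differences of conditional expectations, so they are bounded by $2n^{1/4}$. Also $\|\tilde g\|\le t'$. For $F\in\mathcal T$ with $EF^4\le C$,
$$|\langle F,g-\tilde g\rangle|\le(EF^4)^{1/4}\|g\|\Pr(|g|>n^{1/4})^{1/4}=O(n^{-1/8}). \tag{S.2}$$

By (S.2) and Lemma 4(a), the expected score under $P_{\tilde g}$ at $\beta_c-d_c(g)/\sqrt n$ is $y_c/\sqrt n$, where $\|y_c\|_2=o(1)$. Lemma 3(a), applied under $P_{\tilde g}$, gives $e_c$ with $E_{P_{\tilde g},k}(Xe_c)=y_c$ and $\sup|e_c|=o(1)$.

Form $g^\dagger$ by adding $e_c\chi_c$ to $\tilde g_a$ in stratum $k$, with $\chi_c$ computed under $P$. This preserves the law of $(B,X)$ and changes the conditional mean by exactly $-e_c/\sqrt n$. The coefficient under $P_{g^\dagger}$ is therefore exactly $\beta_c-d_c(g)/\sqrt n$, and $(P_{g^\dagger},P^{(s)})$ is admissible.

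Lemma 4(b) now gives $\mathcal M(\hat L)\ge(t'/t)\omega_n-o(1)$. Since $\omega_n$ is bounded, letting $t'\uparrow t$ proves the theorem. ∎

### S3. Proof of Theorem 2

By symmetry of $\xi$, the vector $\beta_c$ is supported on $X^\circ$, and $H_c$ is block diagonal. Take $g=t'\varphi_0/\sigma_{\rm eff}$ with $0<t'<t$. This function does not involve $\xi$. By passing to subsequences, we may treat the two values of $h_n^*$ separately. In both cases we prove $\mathcal M(\hat L)\ge t'\sigma_{\rm eff}-o(1)$, with $C_1$ independent of $t'$.

**Case 1: $h_n^*=(s/n)^{1/2}$.** The vector $d_c(g)$ is supported on $X^\circ$, so $\|d_c(g)\|_1\le C\sqrt s$. Thus $g$ is feasible in (S.1) if $C_1\ge2C$. Step 3 above gives the claim, using an alternative with $s$-sparse coefficients.

This argument also proves Remark 3. There, $\langle\zeta_c,g\rangle$ is proportional to $E_k[X\operatorname{var}_k\{Y(a)\mid X\}]$, and hence to the intercept column of $H_c$. Consequently $d_c(g)$ has only one nonzero entry, and $\|d_c(g)\|_1\le C$.

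**Case 2: $h_n^*=(\log p)^{-1/2}$.** Let $\tilde P=P_{\tilde g}$, which need not satisfy Assumption 3. We construct admissible laws with the same treatment effect whose mixture is indistinguishable from $\tilde P$.

Under $\tilde P$, the vector $\xi$ remains independent noise, and the potential outcomes remain conditionally independent. Lemma 4(a) with $d=0$ gives
$$\|\tilde E_k(X^\circ r_c)\|_2\le Cn^{-1/2}, \tag{S.3}$$
where $r_c$ still uses the coefficient under $P$.

For a small constant $\vartheta>0$, set
$$\kappa=\sqrt{\frac{\vartheta\log p}{n}},\qquad \ell=\Big\lceil\frac1{\kappa^2\sqrt n}\Big\rceil,\qquad \nu=\frac1{\kappa\ell\sqrt n}.$$
Then
$$\nu\le\kappa,\qquad \ell\nu^2\le n^{-1/2},\qquad \ell\nu=(\vartheta\log p)^{-1/2}\to0,\qquad \kappa\ell\to0.$$
Since $s\ge n/\log p$ in this case, we also have $\ell\le\min(s,\sqrt n)$ for large $n$.

Choose $2\ell$ disjoint groups of $\lfloor p/(4\ell)\rfloor$ noise coordinates, and select one coordinate uniformly from each group. Let $J_0$ contain the first $\ell$ selections and $J_1$ the others. Put $J=J_0\cup J_1$ and $S_a=\sum_{j\in J_a}\xi_j$. Let $P_J$ have density
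$$\mathcal D_J=1+\kappa(\phi_0S_0+\phi_1S_1)$$
relative to $\tilde P$. Here $\phi_0,\phi_1$ are bounded functions of $(B,X^\circ,Y(0),Y(1))$, constructed below. The marginal law of these variables is unchanged, so $\tau(P_J)=\tau(\tilde P)$.

*Solving the score equations.* We choose $\phi_0,\phi_1$ so that the coefficient under $P_J$ is exactly $\beta_c+\nu\mathbf 1_{J_a}$. Fix stratum $k$. Write $\Psi_a=\psi'(X^\top\beta_c+\nu S_a)$, and define functions of $X^\circ$ by averaging over $\xi$:
$$F_{0a}=E_\xi\Psi_a,\qquad F_{1a}=\frac{E_\xi(S_a\Psi_a)}{\ell\nu},\qquad F_{2a}=\frac{E_\xi(S_a^2\Psi_a)}{\ell}.$$
They do not depend on $J$. Once $\ell\nu\le1$, Taylor's theorem gives
$$|F_{0a}-\psi'(X^\top\beta_c)|\le Cn^{-1/2},\qquad 1/C\le F_{1a}\le C,\qquad |F_{2a}|\le C. \tag{S.4}$$

The score equations for noise coordinates outside $J$ hold by symmetry. Using $\kappa\ell\nu=n^{-1/2}$, those for $X^\circ$, $J_a$ and $J_{1-a}$ reduce, respectively, to
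$$\tilde E_k(X^\circ F_{1a}\phi_a)=\sqrt n\,\tilde E_k[X^\circ\{Y(a)-F_{0a}\}], \tag{S.5}$$
$$\tilde E_k[\phi_a\{Y(a)-F_{2a}\}]=(\nu/\kappa)\tilde E_kF_{1a}, \tag{S.6}$$
$$\tilde E_k[\phi_{1-a}\{Y(a)-F_{0a}\}]=0. \tag{S.7}$$

By (S.3) and (S.4), the right side of (S.5) has bounded Euclidean norm. Apply Lemma 3(a) to $X^\circ$ and divide by $F_{1a}$. This gives a bounded function $e_a(X^\circ)$ that solves (S.5). With $\chi_{k0},\chi_{k1}$ computed under $\tilde P$, put
$$\phi_a=e_a+x_a\chi_{ka}+y_a\chi_{k,1-a},$$
where
$$x_a=(\nu/\kappa)\tilde E_kF_{1a}-\tilde E_k[e_a\{Y(a)-F_{2a}\}],\qquad y_a=-\tilde E_k[e_a\{Y(1-a)-F_{0,1-a}\}].$$
Conditional independence gives $\tilde E_k\{\chi_{ka}Y(a')\mid X^\circ\}=I(a=a')$. Hence (S.5)–(S.7) hold for both arms. For large $n$, we have $|\phi_a|\le C_2$, where $C_2$ does not depend on $\vartheta$ or $t'$.

It follows that $\mathcal D_J=1+o(1)$ uniformly. If $C_1\ge2\vartheta^{-1/2}$, then $\|\delta_c+\nu\mathbf 1_{J_a}\|_1\le h$. Every sequence $(P_{J_n},P^{(s)})$ is therefore admissible and has $2s$-sparse target coefficients.

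*Indistinguishability.* For an independent copy $J'$ of $J$,
$$\tilde E(\mathcal D_J\mathcal D_{J'})\le1+C_2^2\kappa^2|J\cap J'|.$$
The overlap is binomial, with $2\ell$ trials and success probability at most $8\ell/p$. Thus
$$1+\chi^2\big(E_JP_J^{\otimes n},\tilde P^{\otimes n}\big)\le E\,p^{\vartheta C_2^2|J\cap J'|}\le\exp\big(16\ell^2p^{\vartheta C_2^2-1}\big).$$
Since $\ell^2\le n\le p^{1/(1+\epsilon_0)}$, this tends to one if we choose $\vartheta C_2^2<\epsilon_0/(1+\epsilon_0)$.

Generating assignments and appending the source data cannot increase total variation distance. Validity, applied to the worst $J$ for each $n$, therefore implies
$$\liminf\Pr_{\tilde P}\{\hat L\le\tau(\tilde P)\}\ge1-\alpha.$$
Lemma 4(b) and (S.2) give $\mathcal M(\hat L)\ge t'\sigma_{\rm eff}-o(1)$. Let $t'\uparrow t$. ∎

### S4. Proof of Theorem 3

We first record a standard lasso bound.

**Lemma 5.** *Suppose that $\beta_c^{(s)}$ is within $\ell_1$ distance $\eta\le h$ of an $s$-sparse vector. With probability tending to one, $\Delta=\tilde\beta_c-\beta_c^{(s)}$ satisfies*
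$$\|\Delta\|_1\le C(s\lambda^{(s)}+\eta),\qquad \|\Delta\|_2^2+\mathbb P_c'(X^\top\Delta)^2\le C\lambda^{(s)}(s\lambda^{(s)}+\eta).$$

*Proof.* By Lemma 1, with probability tending to one, $\|\mathbb P_c'Xr_c^{(s)}\|_\infty\le\lambda^{(s)}/2$ and every entry of $\mathbb P_c'XX^\top$ is within $\lambda^{(s)}$ of its mean.

Consider any $\Delta$ with $\|\Delta\|_1\le1$ whose penalized loss is no larger than that of $\Delta=0$. Local strong convexity gives a constant $\eta_0\in(0,1/4]$ such that
$$\eta_0\mathbb P_c'(X^\top\Delta)^2+\tfrac12\lambda^{(s)}\|\Delta\|_1\le2\lambda^{(s)}(\sqrt s\|\Delta\|_2+\eta).$$
Also $\mathbb P_c'(X^\top\Delta)^2\ge\|\Delta\|_2^2/C_0-\lambda^{(s)}\|\Delta\|_1$. These two inequalities imply the stated bounds. The $\ell_1$ bound tends to zero, so convexity places the entire sublevel set inside the unit ball. ∎

**Step 1: the screen.** Work on the $\mathcal F$-event, of probability tending to one, on which Lemma 5 and the regularity bounds hold and all source cells have size of order $N$. If (4.1) fails, the null plan is used. Otherwise, for large $n$,
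$$\|b_c-\beta_c\|_1\vee\|b_c^{(s)}-\beta_c^{(s)}\|_1\vee\|b_c-b_c^{(s)}\|_1\le2\rho.$$

Let $\bar v_c$ and $\bar v_c^{(s)}$ be the population versions of $\hat v_c$ and $\hat v_c^{(s)}$, with the plan held fixed. By Lemma 1, every average in (4.2) differs from its population version by $O_p\{(\log p/n)^{1/2}\}=o_p(\lambda)$ in sup norm. Since $U$ is uniform and independent, (4.2) agrees with its population version except on an event of probability $o(1)$. The population version is determined by $(\mathcal F,U)$.

**Step 2: expansion.** Condition on $(\mathcal F,U)$, and suppose that the population screen passes. All bounds below are uniform over such plans. Strong convexity gives
$$\|\beta_c-b_c\|_2^2\le C(\beta_c-b_c)^\top E_k(X\hat r)\le C\lambda\rho,$$
and likewise in the source. Since $|\hat T-T_c|\le C\rho|u_c^\top X|$, Taylor's theorem and the fourth-moment bound give
$$\mathbb P_c(\hat T-T_c)=-\bar v_c^\top(\beta_c-b_c)+O(\lambda\rho)+O_p(\rho/\sqrt n),$$
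$$\mathbb P_c''\{(u_c^{(s)\top}X)\hat r^{(s)}\}=\bar v_c^{(s)\top}(\beta_c^{(s)}-b_c^{(s)})+O(\lambda\rho)+O_p(N^{-1/2}).$$
Replacing $\bar v_c^{(s)}$ here, and $\hat v_c$ in $\hat\mu_c$, by $\bar v_c$ costs $O_p(\lambda\rho)$. Therefore
$$\hat\mu_c=\mathbb P_c(T_c-f_c)+\mathbb P_kf_c-\bar v_c^\top\delta_c+o_p(n^{-1/2}). \tag{S.8}$$

Let $D_i$ be $\hat D_i$ with $T_c$ in place of $\hat T$. The first two terms in (S.8) contribute $n^{-1}\sum_iD_i$ to $\hat\tau$. Given strata and assignments, the means of the $D_i$ sum to $\sum_i\tau_{B_i}$, where $\tau_k=E_k\{Y(1)-Y(0)\}$. Their conditional fourth moments are $O_p(1)$. By Lemma 2, $G_n=n^{-1/2}\sum_i(D_i-\tau)$ is asymptotically $N(0,\bar\sigma^2)$, where
$$\bar\sigma^2=\sum_cp_k\pi_c\operatorname{var}_k\Big\{f_{k1}-f_{k0}+\frac{\iota_a}{\pi_c}(T_c-f_c)\Big\}+\sum_kp_k(\tau_k-\tau)^2. \tag{S.9}$$
Chebyshev's inequality and the bound on $\hat T-T_c$ give $\hat\sigma=\bar\sigma+o_p(1)$.

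Put $\bar\Lambda=\sqrt n\,h\sum_cp_k\|\bar v_c\|_\infty$. Then $\hat\Lambda-\bar\Lambda=O_p(h\sqrt{\log p})=o_p(1)$. Replacing $n_k/n$ by $p_k$ in the scaled bias costs $O_p(h)$. Thus the bound based on the plan satisfies
$$\sqrt n(\tau-\hat L)=-G_n+z(\bar\sigma\vee\epsilon)+\Big(\bar\Lambda+\sqrt n\sum_c\iota_ap_k\bar v_c^\top\delta_c\Big)+o_p(1). \tag{S.10}$$
The term in parentheses lies in $[0,2\bar\Lambda]$. Conditional coverage is therefore at least $1-\alpha-o(1)$. The floor $\epsilon$ covers the case $\bar\sigma\to0$.

**Step 3: conclusions.** For the null plan, (S.8) is exact, with no bias and no need for screening. Since $\|\tilde\beta_c-\beta_c\|_1=o_p(1)$, its variance is asymptotically (S.9) with $T_c=Y(a)$ and $f_c=\psi'(X^\top\beta_c)$. Expanding that expression gives the $V_{\rm glm}$ of Gu, Liu and Ma (2026, Proposition 1), which is bounded away from zero. Both branches thus have the required conditional coverage, so the unguarded bound is valid.

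The argument of Step 1 also replaces (4.3) by its population version. Validity is therefore preserved under the guard. When the guard passes, (S.10) bounds the conditional margin by
$$t(\bar\sigma\vee\epsilon)+2\bar\Lambda+o(1)\le tV_{\rm glm}^{1/2}+o(1).$$
The null branch obeys the same final bound. This proves (a).

For (b), let $u$ minimize $\Omega$ along the given sequence, and take
$$b_c=\beta_c,\qquad b_c^{(s)}=\beta_c^{(s)},\qquad u_c^{(s)}=(H_c^{(s)})^{-1}H_cu_c,\qquad f_c=\bar T_c.$$
In forming $f_c$, use versions of $m_c$ and $\psi'(x^\top\beta_c)$ that are bounded off the target support. The plan is then regular. Along the given sequence, (4.1) holds with probability tending to one, and the population quantities in (4.2) vanish. Finally, $\bar v_c=H_cu_c$ and $\bar\sigma=\sigma(u)$. Equation (S.10) proves (b). ∎

### S5. Proof of Theorem 4

Let $\Delta=\tilde\beta_c-\beta_c^{(s)}$. Uniformly over $\|u_c\|_1^2\le M_ns$, Lemmas 1 and 5 give
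$$\big|(\mathbb P_c'-E_k^{(s)})\{(1-u_c^\top X)^2(r_c^{(s)})^2\}\big|=O_p(s\lambda^{(s)})=o_p(1),$$
$$\mathbb P_c'\{(1-u_c^\top X)^2(\tilde r-r_c^{(s)})^2\}\le CM_ns\,\mathbb P_c'(X^\top\Delta)^2=O_p(\rho^2). \tag{S.11}$$
Since $\tilde\Omega(\hat u)\le\tilde\Omega(0)$, it follows that $E_k^{(s)}\{(1-\hat u_c^\top X)^2(r_c^{(s)})^2\}\le C$ with probability tending to one. Assumption 2 then bounds $\|\hat u_c\|_2$. Lemma 5 bounds $f_c$ on the target support. The plan is therefore regular.

Now impose the additional conditions. Deleting the noise coordinates of $u$ increases neither $\sigma(u)$ nor $\|H_cu_c\|_\infty$. Since $\delta_c=0$, some minimizer of $\Omega$ is $s$-sparse in each cell. It is feasible for the data-driven problem when $n$ is large.

The mean is correct, so $\bar T_c=m_c$ for every $u$, and $\tilde V$ consistently estimates $\operatorname{var}(m_{B1}-m_{B0})$. By (S.11) and the preceding display, the first term of $\tilde\Omega$ is $t\sigma(u)+o_p(1)$, uniformly over feasible $u$ of bounded Euclidean norm.

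On the same set, Lemma 1 gives $\mathbb P_c'(u_c^\top X)^2=O_p(1)$ uniformly. Lemma 5 with $\eta=0$, Lemma 1 and the Cauchy–Schwarz inequality then give
$$\|(\tilde H_c-H_c)u_c\|_\infty+\|\bar v_c-H_cu_c\|_\infty=O_p(\sqrt s\,\lambda^{(s)}).$$
After multiplication by $\sqrt n\,h=O(\sqrt s)$, this tends to zero. Consequently,
$$\Omega(\hat u)=\omega_n+o_p(1),\qquad \bar\sigma=\sigma(\hat u)+o_p(1),\qquad t\bar\sigma+\bar\Lambda=\omega_n+o_p(1). \tag{S.12}$$

It remains to check the screen. Condition (4.1) is automatic, and $\bar v_c=\bar v_c^{(s)}$. The lasso optimality conditions give $\|\mathbb P_c'X\tilde r\|_\infty\le\lambda^{(s)}$. Expanding about $\beta_c$ and using Lemmas 1 and 5,
$$\|(\mathbb P_c'-E_k)X\tilde r\|_\infty\le O_p\Big(\sqrt{\tfrac{\log p}{N}}\Big)(1+\|\Delta\|_1)+C\{\mathbb P_c'(X^\top\Delta)^2+\|\Delta\|_2^2\}=o_p(\lambda^{(s)}).$$
Both population scores in (4.2) are therefore $O_p(\lambda^{(s)})=o_p(\lambda)$. The plan passes with probability tending to one, and (S.10) and (S.12) finish the proof. ∎

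### S6. Proof of Corollary 1

We have $E(\xi^\circ\xi^{\circ\top})=\{s'/(s'-1)\}(I-\mathbf 1\mathbf 1^\top/s')$. Since $W$ is nonconstant, the eigenvalues of $E(XX^\top)$ are bounded away from zero. We can generate $\xi^\circ$ by pairing its coordinates at random and giving each pair opposite, independently oriented signs. Khintchine's inequality, conditionally on the pairing, then gives the fourth-moment bound.

The score equations give
$$\beta_c=(\theta_0,\ \theta_1\mathbf 1/\sqrt{s'},\ 0),\qquad X^\top\beta_c=\theta_0+\theta_1W.$$
Thus the target satisfies Assumption 2 and has at most $s$ relevant covariates. Also $\sigma_{\rm eff}^2=4Eq$.

For the upper bound in (a), choose $u_c^\top X=x\tilde W$ in both arms, where $x=E(q\tilde W)/E(q\tilde W^2)$. Then
$$\sigma^2(u)=4Eq\,(1-R^2),\qquad H_cu_c=\big(0,\ xE(\Gamma\tilde W^2)\mathbf 1/\sqrt{s'},\ 0\big).$$
The bias term in $\Omega(u)$ is $O(h\sqrt{n/s})=o(1)$.

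For the lower bound, suppose $\Omega(u)=O(1)$. Since $\|\delta_c\|_1\le h/2$ and $\sqrt n\,h\to\infty$, we have $\|H_cu_c\|_\infty\to0$. Write $E(u_c^\top X\mid W)=y_c+x_c\tilde W$. The intercept coordinate of $H_cu_c$ is $y_cE\Gamma$, so $y_c\to0$. Without an intercept, $y_c=0$. Jensen's inequality gives
$$\sigma^2(u)\ge2\sum_cE\{q(1-y_c-x_c\tilde W)^2\}\ge4Eq\,(1-R^2)-o(1).$$
This proves (a).

For (b), apply this lower bound to $\hat u$ in (S.12). It yields $\bar\sigma\to\sigma_{\rm eff}(1-R^2)^{1/2}$ and $\bar\Lambda\to0$ in probability. For small fixed $\epsilon$, with probability tending to one, the floor is inactive and the guard passes. Since $\delta_c=0$ and $V_{\rm glm}=\sigma_{\rm eff}^2$, equations (S.8) and (S.10) give both conclusions. ∎
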